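\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\din}{d^{\mathrm{in}}_{\max}}
\newcommand{\dout}{d^{\mathrm{out}}_{\max}}

\begin{document}
\title{A Short Convergence Proof for Resilient Estimation through Weight Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of convergence for the Resilient Estimation through Weight Balancing (REWB) algorithm of Bhattacharyya, Rokade and Kalaimani. The algorithm tracks a bounded, drifting parameter over a strongly connected digraph while fewer than half of the sensors are spoofed. We keep the tuning conditions imposed in the original proof, and replace its longest part by one linear Lyapunov inequality. If the drift per step is at most $(1+t)^{-\theta_1}$ and the innovation gain decays as $t^{-\alpha_1}$, with $\alpha_1<\min\{1,\theta_1\}$, then every agent has error $O(t^{-(\theta_1-\alpha_1)})$. This exponent is optimal. Thus, for $\alpha_1<1$, we obtain the originally stated range of rates for exactly those exponents for which it is true. We also show that convergence persists for $\alpha_1=1$ and can fail for $\alpha_1>1$.
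\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{sensor} network that monitors a physical quantity has to cope with readings forged by an adversary. In a spoofing attack the affected agents still compute and communicate correctly, so even they may hope to learn the true value from the rest of the network. A natural defence is to clip the correction that any one measurement can cause. The clipping threshold must be large enough to let honest data through, and it must tend to zero so that forged data lose their influence.

Chen, Kar and Moura \cite{CKM} met both needs on undirected graphs with the Saturated Innovation Update (SIU) algorithm, in which a time-varying linear system in two variables generates the threshold. Related algorithms for noisy measurements on undirected networks prescribe the threshold as a power of time \cite{SAGE,YCK}. Bhattacharyya, Rokade and Kalaimani \cite{BRK} combined SIU with the weight-balancing iteration of Makhdoumi and Ozdaglar \cite{MO}. Their algorithm, REWB, allows directed links and a drifting parameter. Its convergence theorem \cite[Theorem~1]{BRK} is our subject.

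The proofs in \cite{CKM} and \cite{BRK} have two parts. An induction shows that the threshold dominates the estimation error, and a longer argument shows that the threshold decays. In \cite{BRK} the second part takes six steps. It bounds each threshold variable with the help of running suprema and two auxiliary systems, and then extracts a rate for each from two imported results on scalar recursions. We know of no later simplification. Our observation is that a fixed weighted sum of the two variables contracts, up to a forcing term. This gives boundedness, convergence and the optimal rate at once.

The contributions are as follows. All of them concern REWB with the tuning required in \cite[Appendix~C]{BRK}, which we record as Assumption~\ref{as:tune}.
\begin{itemize}
\item We prove convergence for innovation exponents $\alpha_1\le1$, with rate exponent $\theta_1-\alpha_1$ when $\alpha_1<1$ (Theorem~\ref{thm}). The only outside result used is the convergence theorem for finite Markov chains.
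\item We show that the statement printed in \cite{BRK} needs two corrections (Section~\ref{sec:ex}). Convergence can fail for $\alpha_1>1$. For $\alpha_1<1$, the printed range of rates is valid if and only if $\theta_1>2\alpha_1-\beta_1$, where $\beta_1$ is the exponent of the consensus gain.
\end{itemize}

The induction in Appendix~\ref{app:thm} is that of \cite{CKM,BRK}, condensed, and amended to cover large initial gains. Linear Lyapunov functions are a standard tool for positive systems \cite{MS}. The scalar estimate that ends Appendix~\ref{app:lem} is a case of Chung's lemma \cite{Chung}, which we prove directly.

\textit{Notations.} We write $\nrm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\nrm{\cdot}_F$ for the Frobenius norm. The all-ones column is $\one$, and $[a]_+=\max\{a,0\}$. Elements of $\R^M$ are written as rows.

Section~\ref{sec:pf} sets up the model, and Section~\ref{sec:res} presents the algorithm and the theorem. Section~\ref{sec:ex} contains two examples and Section~\ref{sec:con} concludes. The proofs are in the appendices.

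\section{Problem Formulation}\label{sec:pf}
\subsection{System Model}
There are $N\ge2$ agents on a digraph $\Gamma=(\mathcal V,\mathcal E)$, where $(i,j)\in\mathcal E$ means that $j$ transmits to $i$. The adjacency matrix $A$ has entry $1$ in position $(i,j)$ if $(i,j)\in\mathcal E$, and $0$ otherwise. Its column sums are the out-degrees, which form the diagonal matrix $D$. The largest in-degree and out-degree are $\din$ and $\dout$, and the diameter is $\Phi$.

\begin{assumption}\label{as:graph}
$\Gamma$ is strongly connected.
\end{assumption}

Agent $i$ keeps an estimate $x_i(t)$ of a parameter $\theta^*(t)\in\R^M$ and reads a measurement $y_i(t)$. At each time the agents are split into an unknown good set $\mathcal G_t$ and bad set $\mathcal B_t$, with
\begin{equation}\label{eq:attack}
y_i(t)=\theta^*(t)\ \text{ for } i\in\mathcal G_t,\qquad |\mathcal B_t|\le sN.
\end{equation}
The measurements of bad agents are arbitrary. The number $s\in[0,\frac12)$ is called the resilience index.

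\begin{assumption}\label{as:par}
There are known constants $\Theta,\theta_1>0$ such that, for all $t\ge0$,
\[
\nrm{\theta^*(t)}\le\Theta,\qquad
\nrm{\theta^*(t+1)-\theta^*(t)}\le(1+t)^{-\theta_1}.
\]
\end{assumption}

\section{Results}\label{sec:res}
\subsection{Weight Balancing}
Agent $i$ places a weight $w_i(t)$ on its outgoing edges. As in \cite{MO}, the weights start from $0<w_i(0)\le(\dout)^{-2\Phi-1}$ and follow
\begin{equation}\label{eq:w}
w(t+1)=\tfrac12(I+D^{-1}A)\,w(t).
\end{equation}
The Laplacian $L(t)=(D-A)\operatorname{diag}(w(t))$ satisfies $\one^TL(t)=0$. Put $\psi=2/\big(N\din(\din+\dout)\big)$. The next lemma collects standard facts (compare \cite{MO,BRK,OM}), and is proved in Appendix~\ref{app:w}.

\begin{lemma}\label{lem:w}
Under Assumption~\ref{as:graph} the following hold.
\begin{enumerate}
\item[(i)] $L(t)$ converges geometrically to a matrix $L_\infty$ with $L_\infty\one=0$.
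\item[(ii)] $L_\infty+L_\infty^T$ is positive semidefinite, and its kernel is spanned by $\one$.
\item[(iii)] For all $t\ge0$,
\[
\varepsilon(t):=\max\{\nrm{L(t)-L_\infty},\nrm{L(t)\one}\}\le1/\psi .
\]
\end{enumerate}
\end{lemma}

Let $\lambda_m>0$ be the second smallest eigenvalue of $L_\infty+L_\infty^T$, and let $\lambda_M=\nrm{L_\infty}^2$.

\subsection{Algorithm}
We now describe REWB \cite[Algorithm~1]{BRK}. Given a threshold $\gamma(t)$, agent $i$ forms the clipped innovation
\begin{align*}
u_i(t)&=k_i(t)\big(y_i(t)-x_i(t)\big),\\
k_i(t)&=\min\big\{1,\ \gamma(t)/\nrm{y_i(t)-x_i(t)}\big\},
\end{align*}
with $k_i(t)=1$ if $y_i(t)=x_i(t)$. Let $x(t)$ and $u(t)$ be the $N\times M$ matrices with rows $x_i(t)$ and $u_i(t)$. Starting from $x(0)=0$,
\begin{equation}\label{eq:x}
x(t+1)=\big(I-\beta(t)L(t)\big)x(t)+\alpha(t)u(t).
\end{equation}
Write $\rho=1-2s$ and $\kappa=1+\sqrt N$. The threshold is $\gamma=\gamma_1+\gamma_2$, where $\gamma_1(0)=0$, $\gamma_2(0)=\Theta$ and
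\begin{align}
\gamma_1(t+1)&=\big(1-c_1\mu(t)\big)\gamma_1(t)+\kappa\alpha(t)\gamma(t)+c_2\eta^t,\label{eq:g1}\\
\gamma_2(t+1)&=\big(1-\rho\alpha(t)\big)\gamma_2(t)+\alpha(t)\gamma_1(t)\nonumber\\
&\qquad+(1+t)^{-\theta_1}.\label{eq:g2}
\end{align}
Here $c_1,c_2>0$ and $0<\eta<1$. The gains are
\[
\alpha(t)=\tfrac{\alpha_0}{(1+t)^{\alpha_1}},\quad
\beta(t)=\tfrac{\beta_0}{(1+t)^{\beta_1}},\quad
\mu(t)=\tfrac{\mu_0}{(1+t)^{\mu_1}},
\]
and their constants satisfy
\begin{equation}\label{eq:range}
\begin{gathered}
0<\beta_1<\mu_1<\alpha_1<\theta_1,\qquad 0<\alpha_0\le1/\rho,\\
0<\beta_0<\psi,\qquad 0<2c_1\mu_0<\beta_0(\lambda_m-\beta_0\lambda_M).
\end{gathered}
\end{equation}

In \cite{BRK} the tuning is completed inside the convergence proof. Appendix~C of that paper takes $C$ and $\eta$ with $\varepsilon(t)\le C\eta^t$, and requires $\beta_0$ and $c_2$ to be chosen so that $C\beta(t)\eta^t\le\alpha(t)$ and $C(1+\Theta)\beta(t)\le c_2$ at every step. We use only the following consequence of that choice, and make no claim for constants that violate it.

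\begin{assumption}\label{as:tune}
For all $t\ge0$,
\[
\beta(t)\varepsilon(t)\le\alpha(t),\qquad
\Theta\beta(t)\varepsilon(t)\le c_2\eta^t .
\]
\end{assumption}

This excludes no graph. By Lemma~\ref{lem:w}(i) it holds once $\eta$ is close enough to $1$ and $\beta_0$ is small enough. A small $\beta_0$ also leaves room for $\mu_0$ in \eqref{eq:range}.

\subsection{Main Result}
\begin{theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:tune} hold, let the attack satisfy \eqref{eq:attack} with $s\in[0,\frac12)$, and run REWB with \eqref{eq:range} and $\alpha_1\le1$. If $\alpha_1<1$, put $\delta=\theta_1-\alpha_1$. If $\alpha_1=1$, take any $\delta\in(0,\theta_1-1]$ with $\delta<\rho\alpha_0$. Then there is a constant $R$, independent of the attack and of the trajectory $\theta^*$, such that
\begin{equation}\label{eq:main}
\nrm{x_i(t)-\theta^*(t)}\le\gamma(t)\le R(1+t)^{-\delta}
\end{equation}
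for all $i\in\mathcal V$ and $t\ge0$. Hence, for $0\le\delta_1<\delta$,
\begin{equation}\label{eq:lim}
\lim_{t\to\infty}(1+t)^{\delta_1}\nrm{x_i(t)-\theta^*(t)}=0
\quad\text{for all } i\in\mathcal V.
\end{equation}
In particular, if $\alpha_1<1$ and $\theta_1>2\alpha_1-\beta_1$, then \eqref{eq:lim} holds on the whole interval $0\le\delta_1\le\alpha_1-\beta_1$.
\end{theorem}

The second inequality in \eqref{eq:main} is proved in Appendix~\ref{app:lem}, and the first in Appendix~\ref{app:thm}.

\begin{remark}
Theorem~1 of \cite{BRK} asserts \eqref{eq:lim} for $0\le\delta_1\le\alpha_1-\beta_1$ without requiring $\alpha_1\le1$ or $\theta_1>2\alpha_1-\beta_1$. Section~\ref{sec:ex} shows that neither condition can be omitted. The argument in \cite{BRK} relies on a scalar result that needs $\alpha_1<1$, and it reaches only $\delta_1<\min\{\alpha_1-\mu_1,\theta_1-\alpha_1\}$.
\end{remark}

\begin{remark}
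The rate in \eqref{eq:main} can be much faster than the printed one. For the exponents $\theta_1=1$, $\alpha_1=0.075$ and $\beta_1=0.01$ used in \cite[Section~IV]{BRK}, we have $\delta=0.925$, whereas $\alpha_1-\beta_1=0.065$.
\end{remark}

\section{Examples}\label{sec:ex}
Two examples mark the limits of Theorem~\ref{thm}, and play no part in its proof. In both, the parameter is scalar and no sensor is attacked.

\subsection{Optimality of the Exponent}
Take any graph and constants allowed in Theorem~\ref{thm}. Put $\tau_k=4^k$ and $n_k=\lceil\tau_k^{\alpha_1}\rceil\le\tau_k$. Let $\theta^*$ be zero except for one excursion for each large $k$. From time $\tau_k$ it rises for $n_k$ steps of size $(3\tau_k)^{-\theta_1}$, and then returns to zero at the same speed. The excursion ends by time $3\tau_k$, and its height $h_k=n_k(3\tau_k)^{-\theta_1}$ tends to zero. So Assumption~\ref{as:par} holds.

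Let $E_k$ be the largest error of any agent during $[\tau_k,\tau_k+n_k]$. Since $\one^TL(t)=0$, the average estimate moves by at most $n_k\alpha(\tau_k)E_k\le2\alpha_0E_k$ over this interval. It is within $E_k$ of $\theta^*$ at both ends. Therefore
\[
(2+2\alpha_0)E_k\ge h_k\ge3^{-\theta_1}\tau_k^{-(\theta_1-\alpha_1)},
\]
and \eqref{eq:lim} fails for every $\delta_1\ge\theta_1-\alpha_1$. In particular, it fails at $\delta_1=\alpha_1-\beta_1$ whenever $\theta_1\le2\alpha_1-\beta_1$.

\subsection{Rapidly Decaying Innovation Gains}
Take a directed cycle with equal initial weights, so that $\varepsilon(t)=0$. Let $\theta^*(t)=\Theta$ for all $t$, and let $\alpha_0<1$. All agents have the same estimate at every time, and $0\le k_i(t)\le1$ gives
\[
|x_i(t)-\Theta|\ge\Theta\prod_{\tau<t}\big(1-\alpha(\tau)\big).
\]
For $\alpha_1>1$ the product has a positive limit, so the error does not tend to zero. For $\alpha_1=1$ it has order $t^{-\alpha_0}$, so the rate in that case must depend on $\alpha_0$.

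\section{Conclusion}\label{sec:con}
With the tuning used in its original analysis and $\alpha_1\le1$, the convergence of REWB follows from an induction on the error and a linear Lyapunov inequality for the threshold. For $\alpha_1<1$ the argument gives the exact worst-case exponent $\theta_1-\alpha_1$. The exponent is thus set by the drift and the innovation gain, and does not depend on the consensus gain.

\appendices
\section{}\label{app:w}
\begin{proof}[Proof of Lemma~\ref{lem:w}]
(i) The vector $v(t)=Dw(t)$ satisfies $v(t+1)=\frac12(I+AD^{-1})v(t)$. This matrix is column stochastic and irreducible, with positive diagonal. The powers of any such matrix converge geometrically to $\pi\one^T$, where $\pi$ is a probability vector with positive entries \cite[Theorem~4.9]{LP}. So $w(t)$ converges geometrically to a positive vector $w^\infty$. Passing to the limit in \eqref{eq:w} gives $L_\infty\one=(D-A)w^\infty=0$.

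(ii) Expanding the squares and using $Aw^\infty=Dw^\infty$, we get
\[
\sum_{(i,j)\in\mathcal E}w_j^\infty(z_i-z_j)^2=z^T(L_\infty+L_\infty^T)z.
\]
By connectivity, the left side vanishes only for constant $z$.

(iii) First, $0<w_i(t)\le v_i(t)\le1$. Indeed, let $d=\dout$. If $d=1$, then $\Gamma$ is a cycle and \eqref{eq:w} averages numbers in $(0,1]$. If $d\ge2$, then $N\le1+d+\dots+d^\Phi\le d^{2\Phi}$, so $\one^Tv(t)=\one^Tv(0)\le Nd^{-2\Phi}\le1$.

Thus $L(t)$ and $L_\infty$ have diagonal entries in $[0,1]$ and other entries in $[-1,0]$, whence $\nrm{L(t)-L_\infty}\le N$. The entries of $L(t)\one$ lie in $[-\din,1]$. Hence $\varepsilon(t)\le N\din\le1/\psi$.
\end{proof}

\section{}\label{app:lem}
From here on the hypotheses of Theorem~\ref{thm} are in force. We usually drop the argument $t$, and a prime denotes the value at time $t+1$.

\begin{lemma}\label{lem:con}
We have $c_1\mu\le\frac12$, and $\nrm{(I-\beta L_\infty)z}\le(1-c_1\mu)\nrm z$ whenever $\one^Tz=0$.
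\end{lemma}
\begin{proof}
By \eqref{eq:range}, $2c_1\mu\le\beta(\lambda_m-\beta\lambda_M)$. For a unit vector $z$ orthogonal to $\one$, Lemma~\ref{lem:w}(ii) gives
\[
0\le\nrm{(I-\beta L_\infty)z}^2\le1-\beta\lambda_m+\beta^2\lambda_M\le1-2c_1\mu .
\]
The right side is at most $(1-c_1\mu)^2$.
\end{proof}

Since also $\rho\alpha\le1$, all coefficients in \eqref{eq:g1} and \eqref{eq:g2} are nonnegative. So $\gamma_1,\gamma_2\ge0$ at all times.

\begin{lemma}\label{lem:thr}
There is a constant $R$ such that $\gamma(t)\le R(1+t)^{-\delta}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix $r\in(0,\rho)$, with $r\alpha_0>\delta$ if $\alpha_1=1$. Define
\[
V=\omega\gamma_1+\gamma_2,\qquad \omega=(\rho-r)/\kappa\in(0,1).
\]
Adding $\omega$ times \eqref{eq:g1} to \eqref{eq:g2} gives
\begin{align*}
V'={}&\big(1-c_1\mu+(\kappa+\omega^{-1})\alpha\big)\,\omega\gamma_1+(1-r\alpha)\gamma_2\\
&+\omega c_2\eta^t+(1+t)^{-\theta_1}.
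\end{align*}
As $\alpha/\mu\to0$, the coefficient of $\omega\gamma_1$ is eventually at most $1-r\alpha$. Writing $n=1+t$, we can therefore find $T$ and $b>0$ such that, for $t\ge T$,
\begin{equation}\label{eq:V}
V'\le(1-r\alpha)V+2n^{-\theta_1},\qquad
r\alpha\ge\frac{\delta}{n}+\frac{b}{n^{\alpha_1}}.
\end{equation}
Choose $R_0\ge2/b$ so large that $V(t)\le R_0(1+t)^{-\delta}$ for $t\le T$. If this bound holds at some $t\ge T$, then
\begin{align*}
V'&\le R_0n^{-\delta}(1-\delta/n)-R_0b\,n^{-\delta-\alpha_1}+2n^{-\theta_1}\\
&\le R_0n^{-\delta}(1-\delta/n)\le R_0(n+1)^{-\delta}.
\end{align*}
The three steps use \eqref{eq:V}, then $\delta+\alpha_1\le\theta_1$, then the convexity of $n\mapsto n^{-\delta}$. So the bound holds for all $t$. Since $\gamma\le V/\omega$, we may take $R=R_0/\omega$.
\end{proof}

\section{}\label{app:thm}
\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\bar x=\frac1N\one^Tx$ and $J=I-\frac1N\one\one^T$. Put
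\[
p=Jx,\quad q=\bar x-\theta^*,\quad P=\nrm p_F,\quad Q=\nrm q .
\]
If $p_i$ is the $i$th row of $p$, then $x_i-\theta^*=p_i+q$ has norm at most $P+Q$. The threshold depends neither on the attack nor on $\theta^*$. By Lemma~\ref{lem:thr}, it is therefore enough to prove that, at all times,
\begin{enumerate}
\item[(a)] $P\le\gamma_1$;
\item[(b)] $P+Q\le\gamma$;
\item[(c)] $Q\le\gamma_2$ if $(1-s)\alpha<\frac12$.
\end{enumerate}
These hold at $t=0$, where $P=0$ and $Q\le\Theta$. Suppose that they hold at time $t$.

\textbf{Disagreement.} From \eqref{eq:x}, $JL=L$ and $x=p+\one\bar x$,
\[
p'=(I-\beta L_\infty)p-\beta\big((L-L_\infty)p+L\one\bar x\big)+\alpha Ju .
\]
Lemma~\ref{lem:con} applies to each column of $p$. The middle term has Frobenius norm at most $\beta\varepsilon(P+Q+\Theta)$, and clipping gives $\nrm{Ju}_F\le\sqrt N\gamma$. Hence
\begin{align}
P'&\le(1-c_1\mu)\gamma_1+\beta\varepsilon(\gamma+\Theta)+\sqrt N\alpha\gamma\nonumber\\
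&\le\gamma_1'-[\alpha-1]_+\gamma.\label{eq:P}
\end{align}
The last step uses $\Theta\beta\varepsilon\le c_2\eta^t$ and $\beta\varepsilon\le\min\{\alpha,1\}$, which follow from Assumption~\ref{as:tune}, Lemma~\ref{lem:w}(iii) and $\beta_0<\psi$.

\textbf{Average.} By (b) no good agent is clipped, so $u_i=-(p_i+q)$ for $i\in\mathcal G_t$. Let $a=\alpha|\mathcal G_t|/N\ge(1-s)\alpha$. Averaging \eqref{eq:x} gives
\[
q'=(1-a)q-\frac\alpha N\sum_{i\in\mathcal G_t}p_i
+\frac\alpha N\sum_{i\in\mathcal B_t}u_i-({\theta^*}'-\theta^*),
\]
and so
\[
Q'\le|1-a|Q+aP+(\alpha-a)\gamma+(1+t)^{-\theta_1}.
\]
We have $|1-a|(Q-\gamma_2)\le a(\gamma_1-P)$. This follows from (a) if $Q\le\gamma_2$. Otherwise (c) forces $a\ge\frac12$, so that $|1-a|\le a$, and it follows from (b). We may thus replace $P,Q$ by $\gamma_1,\gamma_2$ in the bound on $Q'$. The coefficient of $\gamma_1$ becomes $\alpha$, and that of $\gamma_2$ becomes
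\[
|1-a|+\alpha-a\le\max\{1-\rho\alpha,\ \alpha-1\}.
\]
Comparing with \eqref{eq:g2}, we obtain
\begin{equation}\label{eq:Q}
Q'\le\gamma_2'+[2(1-s)\alpha-2]_+\gamma_2 .
\end{equation}

\textbf{Closing the induction.} Inequality \eqref{eq:P} gives (a) at time $t+1$. Since $2(1-s)\alpha=\alpha+\rho\alpha\le\alpha+1$, the sum of \eqref{eq:P} and \eqref{eq:Q} gives (b). Finally, $\alpha\le2\alpha'$ because $\alpha_1\le1$. So $(1-s)\alpha'<\frac12$ implies $(1-s)\alpha<1$, and then \eqref{eq:Q} gives (c).
\end{proof}

\begin{remark}
For $\alpha_0\le1$ the terms $[\,\cdot\,]_+$ vanish, and the induction reduces to $P\le\gamma_1$ and $Q\le\gamma_2$, as in \cite{CKM,BRK}. That pair of bounds does not hold on the full range $\alpha_0\le1/\rho$. With no attack, a constant parameter of norm $\Theta$ and $\alpha_0>1/(1-s)$, the error $Q(1)=(\alpha_0-1)\Theta$ exceeds $\gamma_2(1)=(1-\rho\alpha_0)\Theta+1$ for large $\Theta$. This is the reason for using (b) and (c).
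\end{remark}

\end{document}
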